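\documentclass[3p]{elsarticle}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\V}{\mathcal V}
\newcommand{\J}{\mathcal J}
\newcommand{\bA}{\mathbf A}
\newcommand{\bW}{\mathbf W}
\newcommand{\bu}{\mathbf u}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}

\begin{frontmatter}
\title{Approximation Theory of Piecewise Constant Image Restoration without Incoherence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the restoration of an image from its coefficients in an arbitrary frame, when each coefficient is kept independently with probability $\rho>0$. We prove that box constrained total variation minimization almost surely restores a bounded piecewise constant scene on a constant background, exactly up to an additive constant, for almost every position, orientation and size of the scene. No incoherence, localization or smoothness of the frame is assumed. Genericity is not needed for frames that are stable in $H^{-1/2}$, such as Fourier and smooth wavelet bases. We then consider a wavelet frame model with a slightly relaxed data constraint on an $N\times N$ grid. For noise free data, piecewise smooth edges and a random pose, its isotropic version has expected error $O(1/(\rho\log N))$ modulo constants, for every well conditioned measurement matrix. The same rate holds in a fixed position for matrices that are stable in $H^{-3/4}$, and it is optimal over that class.
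\end{abstract}
\end{frontmatter}

\section{Introduction}

Images are often recorded or transmitted through their coefficients in some transform, and some of these coefficients may never arrive. One then has to restore an image $\mathbf f$ on the grid $\boldsymbol\Omega=\{0,\dots,N-1\}^2$ from
\begin{equation}\label{data}
\mathbf g[k]=\begin{cases}(\bA\mathbf f)[k]+\boldsymbol\eta[k],&k\in\Lambda,\\ \text{unknown},&k\in I\setminus\Lambda,\end{cases}
\qquad\text{where}\quad \frac1{N^2}\sum_{k\in\Lambda}|\boldsymbol\eta[k]|^2\le\eta^2 .
\end{equation}
Here $I$ indexes the rows of the matrix $\bA$. The identity gives image inpainting, the discrete Fourier transform gives undersampled MRI, and an orthonormal wavelet transform gives the wavelet inpainting problem of \cite{CSZ}. We consider the wavelet frame model
\begin{equation}\label{model}
\min_{\bu\in[0,M]^{\boldsymbol\Omega}}\|\boldsymbol\lambda\cdot\bW\bu\|_{1,p}\quad\text{subject to}\quad\frac1{N^2}\sum_{k\in\Lambda}|(\bA\bu)[k]-\mathbf g[k]|^2\le\eta_N^2,\qquad\eta_N:=\eta+N^{-1/8},
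\end{equation}
together with its continuous counterpart, box constrained total variation (TV) minimization. In \eqref{model}, $\bW$ is a B-spline framelet transform, and the norm is anisotropic for $p=1$ and isotropic for $p=2$. The term $N^{-1/8}$ leaves room for the discretization error.

Cai, Choi and Yang \cite{CCY}, extending \cite{CSY}, analyzed the anisotropic model with the tolerance set to the noise level; see also \cite{CCW}. They bounded the mean squared error by a negative power of $N$ plus a multiple of $\eta^2$. Their proof requires $\sigma_{\min}(\bA)$ and $\|\bA\|_\infty$, the largest $\ell_1$ norm of a row, to be independent of $N$. The second requirement excludes the Fourier transform, which they leave as an open problem. It also excludes a wavelet transform carried through all levels. For these transforms a coarse coefficient can be lost, and no such estimate holds for all images of bounded variation (Remark~\ref{rem:diffuse}). One may still ask whether the \emph{edges} survive, and for which transforms.

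We show that they survive for every well conditioned transform, once the image is in generic position. Our setting is the following.
\begin{enumerate}
\item The singular values of $\bA$ lie between two positive constants. In the continuum, the measurements are the coefficients in a frame of $L_2$.
\item Each $k\in I$ belongs to $\Lambda$ independently with probability $\rho\in(0,1]$. No coefficient is guaranteed to be observed.
\item Either the image is a scene on a constant background, placed with a random position, orientation and size (\emph{generic position}), or the image is fixed and the transform satisfies a stability condition in a Sobolev space $H^{-s}$ (\emph{fixed position}).
\end{enumerate}

Our first result, Theorem~\ref{thm:exact}, is in the continuum. In generic position, or in fixed position with $s\ge1/2$, the observed coefficients almost surely determine all jumps of a bounded image of bounded variation, among bounded competitors. If the image is piecewise constant, box constrained TV minimization restores it exactly up to an additive constant. The edges may be arbitrary rectifiable sets and $\rho$ may be arbitrarily small. In particular, this holds for \emph{every} orthonormal basis and almost every pose.

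Our second result, Theorem~\ref{thm:rate}, concerns a solution $u^\Lambda$ of \eqref{model}, viewed as a step function. Let $f$ be the underlying function and let $f_0$ be piecewise constant with regular, piecewise $C^2$ edges. Then
\begin{equation}\label{goal}
\E\min_{c\in\R}\|u^\Lambda-f-c\|_{L_2}\le C\Big(\TV(f-f_0)+\frac1{\rho\log(1/\eta_N)}\Big).
\end{equation}
This holds in generic position for $p=2$, and in fixed position for $s>1/2$ and both values of $p$. In generic position with $p=1$ we obtain the square root of the last term. The constant does not involve $\|\bA\|_\infty$ or any coherence. Theorem~\ref{thm:sharp} shows that, in fixed position, the exponent $1/2$ cannot be lowered, boundedness cannot be dropped, and the rate $1/(\rho\log N)$ cannot be improved uniformly over the admissible matrices.

Compressed sensing gives much better rates for particular transforms, notably for images with sparse gradient and Fourier or Walsh samples \cite{CRT,KW,Poon,ADX}. The rate of \cite{CCY} is also better than \eqref{goal} when $\|\bA\|_\infty$ is bounded. For general bases and frames, however, the sampling rates in compressed sensing are governed by a coherence \cite{CR} or by local coherences \cite{AHPR,AS}. Rows with coherence of order one must then be observed with probability essentially one. Exact results for piecewise constant functions are known for edges in the zero set of a trigonometric polynomial \cite{OBJ} and for axis parallel edges \cite{HW}, both with Fourier data. Support recovery is known under a nondegenerate source condition \cite{DDP}. Unlike \cite{OBJ,HW}, our exact theorem uses infinitely many coefficients. We know of no earlier guarantee for an arbitrary frame, nor for wavelet inpainting in which every level is subject to random loss.

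The proof combines three facts. First, a curve has zero $H^{1/2}$ capacity \cite{AH}, so a jump can be measured by test functions that are small in $H^{-1/2}$. Second, random sampling perturbs such test functions only slightly when they are paired with \emph{bounded} functions of bounded variation (Theorem~\ref{thm:dev}). We reduce this estimate to a chaining bound for the truncated variation of a random series; such bounds appear in \cite{BL}, and related random series are studied in \cite{PX}. Third, in generic position the Calder\'on identity for the similarity group (cf.\ \cite{Dau}) and a trace estimate control the interaction with any frame. Our randomized test function is the first step of the golfing scheme of \cite{Gro}. The passage from a null space property to exact recovery is Logan's argument \cite{DS}, and the comparison of framelets with TV follows \cite{CDOS}.

Section~\ref{sec:main} states the results and derives the two restoration theorems from a few estimates. Section~\ref{sec:proofs} proves these estimates and constructs the counterexamples. Section~\ref{sec:concl} lists some open questions.

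\section{Approximation error of restoration without incoherence}\label{sec:main}

\subsection{Preliminaries}

Let $\Omega=\R^2/\Z^2$, identified with $[-1/2,1/2)^2$ when convenient. We write $\|\cdot\|_q$ for the norm of $L_q(\Omega)$, and $\|u\|_{H^{-s}}^2=\sum_{\xi\in\Z^2}(1+|\xi|^2)^{-s}|\widehat u(\xi)|^2$. The open $r$-neighborhood of a set $\Gamma$ is $\Gamma_r$. Images are real valued, while frame elements may be complex valued.

Fix $p\in\{1,2\}$. For $u\in BV(\Omega)$ let $\TV(u)=|Du|_p(\Omega)$, where $|\cdot|_p$ is the $\ell_p$ norm of $\R^2$. The jump set $\J_u$ is covered, up to an $\mathcal H^1$-null set, by countably many $C^1$ arcs, and $Du$ vanishes on $\mathcal H^1$-null sets \cite[Lemma 3.76, Theorem 3.78]{AFP}. We call $u$ \emph{piecewise constant} if $Du$ is concentrated on $\J_u$. Let $\phi_\delta$ be a smooth radial mollifier supported in $B(0,\delta)$, and put $u_\delta=u*\phi_\delta$. Then
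\begin{equation}\label{moll}
\TV(u_\delta)\le\min\{\TV(u),C\delta^{-1}\|u\|_1\},\qquad\|u-u_\delta\|_1\le\delta\,\TV(u),\qquad\|u-u_\delta\|_2^2\le2\delta\|u\|_\infty\TV(u).
\end{equation}

Let $V_N$ be the space of functions that are constant on the pixels $Q_{\mathbf i}=N^{-1}(\mathbf i+[0,1)^2)$, and let $P_N$ be the orthogonal projection onto $V_N$. We identify a discrete image $\bu$ with its step function $u\in V_N$. We also allow $N=\infty$, with $V_\infty=L_2(\Omega)$. For $N<\infty$ and $0\le s\le1$ we use the standard estimates
\begin{equation}\label{jb}
\|u-P_Nu\|_1\le\frac CN\TV(u),\quad\|G-P_NG\|_{H^{-s}}\le CN^{-s}\|G\|_2,\quad\|P_NG\|_2\le CN^s\|P_NG\|_{H^{-s}}.
\end{equation}

The measurements are $\la u,a_k\ra$, $k\in I$, where $I$ is at most countable and $a_k\in V_N$. For $N<\infty$ we define $a_k$ by $\la u,a_k\ra=N^{-1}(\bA\bu)[k]$. We always assume that $\{a_k\}$ is a frame:
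\begin{enumerate}
\item[A1.] $\kappa^{-1}\|u\|_2^2\le\sum_k|\la u,a_k\ra|^2\le\kappa\|u\|_2^2$ for all complex valued $u\in V_N$.
\end{enumerate}
The canonical dual frame $\{b_k\}$ then has the same bounds, $\|a_k\|_2^2,\|b_k\|_2^2\le\kappa$, and $P_NG=\sum_k\la G,b_k\ra a_k$. For $0<s<1$, the stability condition mentioned in the introduction is
\begin{enumerate}
\item[A2.] $\sum_k\|a_k\|_{H^{-s}}^2|\la G,b_k\ra|^2\le\kappa\|G\|_{H^{-s}}^2$ for all $G\in V_N$.
\end{enumerate}
It says that erasing terms of the frame expansion at random is bounded on $H^{-s}$ in mean square.

\begin{example}\label{ex}
The following systems satisfy A2 for every $0<s<1$, with $\kappa$ independent of $N$.
\begin{enumerate}
\item The Fourier basis and the unitary discrete Fourier transform. In both cases the $a_k$ are orthogonal in $L_2$ and in $H^{-s}$.
\item Periodic orthonormal wavelet bases with compactly supported $C^1$ generators, and their discrete transforms through all levels. See \eqref{wav}.
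\item Matrices that satisfy A1 and have bounded $\|\bA\|_\infty$, as in the examples of \cite{CCY}. Indeed, $\|1_{Q_{\mathbf i}}\|_{H^{-s}}\le CN^{-1-s}$ gives $\|a_k\|_{H^{-s}}\le C\|\bA\|_\infty N^{-s}$, and A2 follows from A1 and \eqref{jb}.
\end{enumerate}
\end{example}

Let $f\in BV(\Omega)$ with $0\le f\le M$. The true image, denoted by $f^\gamma$, is obtained in one of two ways.
\begin{enumerate}
\item[(G)] \emph{Generic position.} The scene $f$ is constant outside $B(0,1/4)$. Identify $\R^2$ with $\mathbb C$. The pose $\gamma=(\zeta,y)$ is uniformly distributed on $\{1/2\le|\zeta|\le1\}\times\Omega$ and independent of $\Lambda$. If $h$ is constant outside $B(0,1/2)$, we extend it by that constant to $\R^2$ and set $h^\gamma(x)=h(\zeta^{-1}(x-y))$ for $x-y\in[-1/2,1/2)^2$. Only A1 is assumed.
\item[(F)] \emph{Fixed position.} We put $h^\gamma=h$ for every function $h$, and assume A1 and A2.
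\end{enumerate}

\subsection{Exact restoration of functions}

For a real valued $G\in L_2(\Omega)$, the function
\[
G^\Lambda=\rho^{-1}\sum_{k\in\Lambda}\la G,b_k\ra a_k
\]
is an unbiased approximation of $P_NG$ that involves only the observed frame elements. For $\mu>0$ we measure its deviation by
\[
\Phi_\mu(G)=\sup\big\{|\la v,G^\Lambda-P_NG\ra|-\mu\TV(v):\ v\in BV(\Omega),\ \|v\|_\infty\le1\big\}\ge0 .
\]
Let $\Pi_j$ be the Fourier projection onto $2^j\le|\xi|<2^{j+1}$, and set
\[
\|a\|_*=\sum_{j\ge0}2^{-j/2}\|\Pi_ja\|_2,\qquad\V(G)=\sum_k\|a_k\|_*^2|\la G,b_k\ra|^2,\qquad\V_0(G)=\sum_k|\widehat a_k(0)|^2|\la G,b_k\ra|^2 .
\]
The following uniform law of large numbers contains no logarithmic factor and no dependence on $N$. It is proved in Section~\ref{pf:dev}.

\begin{theorem}\label{thm:dev}
Assume A1. There is an absolute constant $C$ such that
\[
\E_\Lambda\Phi_\mu(G)\le C\,\frac{\V(G)}{\mu\rho}+\Big(\frac{\V_0(G)}\rho\Big)^{1/2}.
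\]
\end{theorem}

We apply it to derivatives of logarithmic cutoffs. For a compact set $\Gamma$ and integers $m\ge3$, $n\ge1$, define
\begin{equation}\label{cut}
\chi_{m,n}=\frac1n\sum_{j=m+1}^{m+n}\psi\big(2^j\operatorname{dist}(\cdot,\Gamma)\big),\qquad\psi(t)=\min\{1,(2-t)_+\}.
\end{equation}
This function takes values in $[0,1]$, equals $1$ on $\Gamma$, vanishes outside $\Gamma_{2^{-m}}$, and is $2^{m+n}$-Lipschitz. The next lemma is proved in Section~\ref{pf:var}.

\begin{lemma}\label{lem:var}
Assume either (F) with $s>1/2$, or (G) with $\Gamma\subset B(0,1/3)$; in the latter case put $s=3/4$. Suppose that $|\Gamma_r|\le C_0r$ for all $r>0$, and that $\sigma$ is a real function with $|\sigma|\le C_0$ and Lipschitz constant at most $C_02^m$. If $2^{m+n}\le N$, then $G=\partial_i(\chi_{m,n}\sigma)^\gamma$, $i=1,2$, satisfies
\[
\|G\|_2\le C2^{(m+n)/2},\qquad\E_\gamma\V(G)\le\frac Cn,\qquad\E_\gamma\V_0(G)\le C2^{-(2s-1)m},
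\]
where $C$ depends only on $C_0$, $\kappa$ and $s$.
\end{lemma}

For $N=\infty$, the restoration model is
\begin{equation}\label{tvmodel}
\min_{0\le u\le M}\TV(u)\quad\text{subject to}\quad\la u,a_k\ra=\la f^\gamma,a_k\ra,\quad k\in\Lambda .
\end{equation}
It has a solution by compactness in $BV$.

\begin{theorem}\label{thm:exact}
Let $N=\infty$ and $\rho>0$. Assume either (G), or (F) with $s\ge1/2$, and write $\J=\J_{f^\gamma}$. Then the following statements hold almost surely.
\begin{enumerate}
\item Every bounded $u\in BV(\Omega)$ with $\la u,a_k\ra=\la f^\gamma,a_k\ra$ for all $k\in\Lambda$ satisfies $Du=Df^\gamma$ as measures on $\J$.
\item Every solution $u$ of \eqref{tvmodel} satisfies $\TV(u-f^\gamma)\le2|Df^\gamma|_p(\Omega\setminus\J)$.
\item If $f$ is piecewise constant, every solution of \eqref{tvmodel} equals $f^\gamma$ up to an additive constant. If moreover $\int a_k\ne0$ for some $k\in\Lambda$, then $f^\gamma$ is the only solution.
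\end{enumerate}
\end{theorem}

\begin{proof}
Fix a compact $C^1$ arc $\Gamma$, contained in $B(0,1/3)$ in case (G). Fix also a smooth function $\sigma$, an index $i\in\{1,2\}$ and $\mu>0$. We claim that there are uniformly bounded Lipschitz functions $h_n$ such that
\begin{equation}\label{seq}
h_n\to\sigma1_\Gamma\ \text{ pointwise},\qquad\E\,\Phi_\mu(\partial_ih_n^\gamma)\to0 .
\end{equation}
In case (G), and in case (F) with $s>1/2$, we take $h_n=\chi_{n,n}\sigma$ and apply Theorem~\ref{thm:dev} and Lemma~\ref{lem:var}.

Consider (F) with $s=1/2$. Write $G_n=\partial_i(\chi_{n,n}\sigma)=n^{-1}\sum_{j=n+1}^{2n}H_j$ according to \eqref{cut}. Since $|\Gamma_r|\le Cr$, we have $\|H_j\|_2^2\le C2^j$ and $\|H_j\|_{H^{-1}}^2\le C2^{-j}$. For $j\le l$, therefore,
\[
|\la H_j,H_l\ra_{H^{-1/2}}|\le\|H_j\|_2\|H_l\|_{H^{-1}}\le C2^{-(l-j)/2}.
\]
Hence $\|G_n\|_{H^{-1/2}}^2\le C/n$ and $\|G_n\|_2^2\le C4^n$. Splitting the sum that defines $\|a\|_*$ at $j=2n$ gives $\|a\|_*^2\le Cn\|a\|_{H^{-1/2}}^2+C4^{-n}\|a\|_2^2$. By A1 and A2, it follows that $\V(G_n)\le C$. By A2, $\la G_n,b_k\ra\to0$ whenever $a_k\ne0$. Thus the sequences $(\|a_k\|_*\la G_n,b_k\ra)_k$ tend to zero weakly in $\ell_2(I)$. Mazur's lemma provides convex combinations $h_n$ of $\{\chi_{l,l}\sigma:l\ge n\}$ with $\V(\partial_ih_n)\to0$. Also $\V_0(\partial_ih_n)\le\kappa\|\partial_ih_n\|_{H^{-1/2}}^2\to0$. Theorem~\ref{thm:dev} now gives \eqref{seq}.

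By Fatou's lemma, $\liminf_n\Phi_\mu(\partial_ih_n^\gamma)=0$ almost surely. On this event, let $w\in BV(\Omega)$ be any bounded function with $\la w,a_k\ra=0$ for $k\in\Lambda$. Then $\la w,G^\Lambda\ra=0$ for every $G$, so
\[
\Big|\int h_n^\gamma\,d(\partial_iw)\Big|=|\la w,\partial_ih_n^\gamma\ra|\le\mu\TV(w)+\|w\|_\infty\Phi_\mu(\partial_ih_n^\gamma).
\]
Dominated convergence yields $|\int_{\Gamma^\gamma}\sigma^\gamma\,d(\partial_iw)|\le\mu\TV(w)$, where $\Gamma^\gamma$ is the transported arc. Let $\mu$ range over the positive rationals, $\sigma$ over a countable dense subset of the continuous functions, and $\Gamma$ over countably many arcs that cover $\mathcal H^1$-almost all of $\J_f$. We conclude that, almost surely, $Dw$ vanishes on $\J$ for all such $w$. This is the first statement.

If $u$ solves \eqref{tvmodel}, then $\TV(u)\le\TV(f^\gamma)$. The contributions of $\J$ to the two sides agree, so $|Du|_p(\Omega\setminus\J)\le|Df^\gamma|_p(\Omega\setminus\J)$. The triangle inequality on $\Omega\setminus\J$ gives the second statement, and the third follows.
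\end{proof}

\begin{remark}\label{rem:diffuse}
The smooth part of an image can be lost. Take Fourier measurements and $f=\frac M2(1+\cos2\pi x_1)$. With probability $(1-\rho)^2$ both frequencies $(\pm1,0)$ are missing, and the constant $M/2$ solves \eqref{tvmodel}. With noise free data it also solves \eqref{model}, for every $N\geq3$ and every tolerance. Hence the estimate of \cite{CCY} does not extend to the Fourier transform as it stands. The additive constant is also unavoidable, since the zero frequency may be missing.
\end{remark}

\subsection{Error analysis of the discrete model}

Let $\bW$ be the periodic undecimated tensor product B-spline framelet transform of order $d$ with $L$ levels \cite{RS}. Its univariate filters have frequency responses of modulus $\binom d\alpha^{1/2}|\cos^{d-\alpha}(\xi/2)\sin^\alpha(\xi/2)|$, $0\le\alpha\le d$. With $\mathbb B=\{0,\dots,d\}^2\setminus\{\mathbf 0\}$, set
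\[
\|\boldsymbol\lambda\cdot\bW\bu\|_{1,p}=\sum_{\mathbf i\in\boldsymbol\Omega}\sum_{l=0}^{L-1}\lambda_l\Big(\sum_{\boldsymbol\alpha\in\mathbb B}|(\bW_{l,\boldsymbol\alpha}\bu)[\mathbf i]|^p\Big)^{1/p}.
\]
The parameters $d$, $L$ and $\lambda_l>0$ are fixed. Multiplying the weights by a constant, we may assume that $\sqrt d\sum_l2^{l-1}\lambda_l=1$. The image $\mathbf f$ in \eqref{data} consists of the pixel averages of $f^\gamma$.

\begin{definition}
A set $\Gamma\subset\Omega$ is a \emph{regular edge set} if it is a finite union of compact embedded $C^2$ arcs that meet only at end points and at nonzero angles, and every component of $\Omega\setminus\Gamma$ is a Lipschitz domain. We denote by $\mathcal P_\Gamma$ the space of functions that are constant on each component.
\end{definition}

Corners and junctions are allowed. In case (G) we require $\Gamma\subset B(0,1/4)$.

\begin{theorem}\label{thm:rate}
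Let $\Gamma$ be a regular edge set, $f_0\in\mathcal P_\Gamma$, and $\eta_N\le1/2$. Assume either (G) with $p=2$, or (F) with $s>1/2$ and $p\in\{1,2\}$. Then there is a random variable $Y=Y(\gamma,\Lambda)\ge0$ such that, for all noise satisfying \eqref{data} and every solution $u^\Lambda$ of \eqref{model},
\begin{equation}\label{rate}
\min_{c\in\R}\|u^\Lambda-f^\gamma-c\|_2\le C\,\TV(f-f_0)+Y,\qquad\E Y\le\frac C{\rho\log(1/\eta_N)} .
\end{equation}
In case (G) with $p=1$, the same holds with $\E Y\le C(\rho\log(1/\eta_N))^{-1/2}$. The constant $C$ depends only on $\Gamma$, $f_0$, $M$, $\kappa$, $s$, $d$, $L$ and the weights.
\end{theorem}

Markov's inequality turns \eqref{rate} into a bound in probability. The proof uses two deterministic lemmas, which are proved in Section~\ref{pf:det}. Put $\delta_*=N^{-1/3}$.

\begin{lemma}\label{lem:frame}
Let $0\le\widetilde f\le M$, $\TV(\widetilde f)\le B$, and $\la\widetilde f,a_k\ra=\la f^\gamma,a_k\ra$ for $k\in\Lambda$. If $N\ge N_0$, every solution of \eqref{model} satisfies
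\[
\TV(u^\Lambda)\le C,\qquad\TV(u^\Lambda_{\delta_*})\le\TV(\widetilde f)+CN^{-1/3}.
\]
Here $N_0$ and $C$ depend only on $B$, $M$, $\kappa$, $d$, $L$ and the weights.
\end{lemma}

\begin{lemma}\label{lem:geom}
Let $\Gamma$ be a regular edge set and $f_0\in\mathcal P_\Gamma$. The following hold for all sufficiently small $r$, with constants depending only on $\Gamma$ and $f_0$.
\begin{enumerate}
\item Let $|\cdot|$ be the norm $|\cdot|_p$ composed with any rotation. There is a $(C/r)$-Lipschitz vector field $\sigma_0$, of dual norm at most $1$, with $\int\sigma_0\cdot Df_0\ge|Df_0|(\Omega)-Cr$.
\item Every bounded $v\in BV(\Omega)$ can be written as $v=g+v'+v''$, where $g\in\mathcal P_\Gamma$, $\TV(v')\le C|Dv|_p(\Omega\setminus\Gamma_r)$ and $\|v''\|_1\le Cr\|v\|_\infty$.
\item There are smooth vector fields $\sigma_1,\dots,\sigma_T$ with $\TV(g)\le\sum_{l=1}^T|\int\sigma_l\cdot Dg|$ for all $g\in\mathcal P_\Gamma$.
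\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:rate}]
The error never exceeds $M$. We may therefore assume that $\Delta:=\TV(f-f_0)\le M$ and that $\eta_N$ is small, so that $N$ is large. We first treat case (F).

Let $w=u^\Lambda_{\delta_*}-f$ and $w'=u^\Lambda-P_Nf$. Lemma~\ref{lem:frame} with $\widetilde f=f$, together with \eqref{moll} and \eqref{jb}, gives $\|w\|_\infty\le M$, $\TV(w)\le C$, and
\begin{equation}\label{facts}
\TV(f_0+w)\le\TV(f_0)+2\Delta+C\eta_N,\quad\|w-w'\|_2\le C\eta_N,\quad\sum_{k\in\Lambda}|\la w',a_k\ra|^2\le4\eta_N^2 .
\end{equation}
Set $t(m)=\TV(w*\phi_{2^{-m}})$. Let $m$ be large, $1\le n\le m$ and $2^{-(m+5n)}\ge\eta_N$. We claim that
\begin{equation}\label{rec}
t(m)\le\tfrac14t(m+5n)+C\Delta+Y_{m,n},\qquad\E Y_{m,n}\le\frac C{\rho n},
\end{equation}
where $Y_{m,n}\geq0$ does not depend on the noise or on the solution. To prove this, write $\delta=2^{-m}$, $\tau=2^{-n}$ and $v=w*\phi_{\delta\tau^5}$, so that $\TV(v)=t(m+5n)$. Take $\sigma_0$ from Lemma~\ref{lem:geom} with $r=\delta$, and define
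\[
z_0=\chi_{m+2n,n}\sigma_0,\qquad z_l=\chi_{m,n}\sigma_l,\quad1\le l\le T .
\]

\emph{Step 1: the variation away from the edges.} Let $F=(f_0+w)*\phi_{\delta\tau^5}$. Outside $\Gamma_{\delta\tau^2}$ we have $z_0=0$ and $\nabla F=\nabla v$. Since $z_0$ has dual norm at most $1$,
\[
\mathcal E:=\int_{\Omega\setminus\Gamma_{\delta\tau^2}}|\nabla v|_p\le\TV(F)-\int z_0\cdot\nabla F .
\]
The field $z_0$ equals $\sigma_0$ on $\Gamma$ and is $C/(\delta\tau^3)$-Lipschitz. Hence
\[
\int z_0\cdot\nabla(f_0*\phi_{\delta\tau^5})\ge\int\sigma_0\cdot Df_0-C\tau^2\ge\TV(f_0)-C\tau .
\]
By \eqref{facts}, we obtain $\mathcal E\le2\Delta+C\tau+|\int z_0\cdot\nabla v|$.

\emph{Step 2: the heights of the jumps.} Decompose $v=g+v'+v''$ by Lemma~\ref{lem:geom} with $r=\delta\tau^2$. For $l\ge1$, the field $z_l$ equals $\sigma_l$ on $\Gamma$ and is $C/(\delta\tau)$-Lipschitz. Therefore
\[
\Big|\int\sigma_l\cdot Dg\Big|\le\Big|\int z_l\cdot\nabla v\Big|+C\TV(v')+\frac{C\|v''\|_1}{\delta\tau}\le\Big|\int z_l\cdot\nabla v\Big|+C(\mathcal E+\tau).
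\]
By \eqref{moll}, $t(m)\le\TV(g)+\TV(v')+C\delta^{-1}(\|v''\|_1+\|w-v\|_1)$. Combining these bounds with Step 1, we get
\begin{equation}\label{step2}
t(m)\le C\Big(\Delta+\tau+\sum_{l=0}^T\Big|\int z_l\cdot\nabla v\Big|\Big).
\end{equation}

\emph{Step 3: the use of the data.} Each integral in \eqref{step2} is a sum of terms $-\la v,G\ra$ with $G$ as in Lemma~\ref{lem:var}, and $\|G\|_2\le C(\delta\tau^3)^{-1/2}$. Put $X=G^\Lambda-P_NG$. By A1, $\|X\|_2\le\kappa\rho^{-1}\|G\|_2$. Since $w'\in V_N$,
\[
\la v,G\ra=\la v-w',G+X\ra+\la w',G^\Lambda\ra-\la v,X\ra .
\]
By \eqref{moll} and \eqref{facts}, $\|v-w'\|_2\le C(\delta\tau^5)^{1/2}$ and $|\la w',G^\Lambda\ra|\le C\rho^{-1}\eta_N\|G\|_2$. Thus
\[
|\la v,G\ra|\le C\tau/\rho+\mu\,t(m+5n)+M\Phi_\mu(G).
\]
Choose a constant $\mu$ so small that the total coefficient of $t(m+5n)$ in \eqref{step2} is at most $1/4$. As $m\ge n$, Theorem~\ref{thm:dev} and Lemma~\ref{lem:var} give $\E\Phi_\mu(G)\le C/(\rho n)$. This proves \eqref{rec}.

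\emph{Step 4: iteration.} Let $q$ be the largest integer with $2^{-11\cdot2^q}\ge\eta_N$, so that $2^q$ is comparable to $\log(1/\eta_N)$. Put $m_0=2^q$, $n_i=2^{q-i}$ and $m_{i+1}=m_i+5n_i$ for $0\le i\le q$. Then $m_{q+1}\le11\cdot2^q$, and \eqref{rec} applies at each step. Since $t(m_{q+1})\le\TV(w)\le C$,
\[
t(m_0)\le C4^{-q}+C\Delta+\sum_{i=0}^q4^{-i}Y_{m_i,n_i},\qquad\E\sum_{i=0}^q4^{-i}Y_{m_i,n_i}\le\frac C{\rho\,2^q}.
\]
The Sobolev--Poincar\'e inequality and \eqref{moll} give
\[
\min_c\|u^\Lambda-f-c\|_2\le C\big(t(m_0)+2^{-m_0/2}+N^{-1/6}\big).
\]
This proves \eqref{rate} in case (F).

\emph{Step 5: generic position.} We repeat the argument with $f^\gamma$, $f_0^\gamma$ and $\Gamma^\gamma$. The fields $z_l$ are constructed for the scene, independently of $\gamma$, and are then replaced by $e^{\mathrm i\theta}z_l^\gamma$, where $\theta=\arg\zeta$. Their divergences are bounded linear combinations of the functions in Lemma~\ref{lem:var}, and
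\[
\int e^{\mathrm i\theta}z^\gamma\cdot Dg^\gamma=|\zeta|\int z\cdot Dg,\qquad\TV(g^\gamma)=|\zeta|\int|e^{\mathrm i\theta}Dg|_p .
\]
The similarity extends from $B(0,1/3)$ to a bi-Lipschitz map of $\Omega$ with uniform constants: interpolate $|\zeta|$ and $\theta$ to $1$ and $0$ in the annulus $1/3\le|x|\le1/2$. Hence the second part of Lemma~\ref{lem:geom} holds uniformly for $\Gamma^\gamma$. For $p=2$ the norm is rotation invariant, so Steps 1--4 apply with other constants.

For $p=1$, the field $\sigma_0$ has to depend on $\theta$. Divide the angles into $K$ equal arcs. For the arc with center $\theta'$, take $\sigma_0$ from Lemma~\ref{lem:geom} for the norm $|e^{\mathrm i\theta'}\cdot|_1$, and divide it by $1+C/K$. For each $\theta$ in that arc, this field has dual norm at most $1$ with respect to $|e^{\mathrm i\theta}\cdot|_1$, and its defect is at most $C(\delta+1/K)$. We bound the random term of the relevant arc by the sum over all arcs. Then \eqref{rec} holds with $\Delta+1/K$ in place of $\Delta$ and with $\E Y_{m,n}\le CK/(\rho n)$. The choice $K=\lceil(\rho\log(1/\eta_N))^{1/2}\rceil$ completes the proof.
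\end{proof}

\subsection{Sharpness}

The next theorem concerns the fixed position case. It is proved in Section~\ref{pf:sharp}.

\begin{theorem}\label{thm:sharp}
Let $M=1$, $0<\rho\le1/2$, and $f=\frac14+\frac12\,1_{\{0\le x_1<1/2\}}$. There are constants $c,\kappa,N_0>0$, depending at most on $d$, $L$ and the weights, for which the following hold.
\begin{enumerate}
\item The Haar basis satisfies A2 for each $s<1/2$, with a constant depending on $s$. With probability $1-\rho$, all solutions of \eqref{tvmodel} for this basis are constant.
\item There is an orthonormal basis of $L_2(\Omega)$ satisfying A2 with $s=3/4$ such that, with probability at least $c$, some unbounded $u\in BV(\Omega)$ has the same observed coefficients as $f$ and $\TV(u)\le\frac12\TV(f)$.
\item If $N=2^J\ge N_0$ and $\rho J\ge1$, there is an orthogonal matrix $\bA$ satisfying A2 with $s=3/4$ and constant $\kappa$ such that, for $\eta=0$ and with probability at least $c$, every solution of \eqref{model} obeys
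\[
\min_{c'\in\R}\|u^\Lambda-f-c'\|_2\ge\frac c{\rho J}.
\]
\end{enumerate}
\end{theorem}

The exceptional poses in (G) cannot be avoided either. The indicator of a small dyadic square has a finite Haar expansion, which is lost entirely with positive probability when $\rho<1$.

\section{Technical proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:dev}}\label{pf:dev}

Below, $\varepsilon_k$ are independent symmetric signs. We start with a one dimensional estimate.

\begin{lemma}\label{lem:1d}
Let $Z_k$ be finitely many real, $1$-periodic $C^1$ functions, and let $Z=\sum_k\varepsilon_kZ_k$. Suppose that $\omega\ge0$ is integrable and
\[
\sum_k|Z_k(y)-Z_k(x)|^2\le\int_x^y\omega,\qquad0\le x\le y\le1 .
\]
Then, with the supremum over smooth periodic $v$ with $|v|\le1$,
\[
\E\sup_v\Big\{\Big|\int_0^1Z'v\Big|-\mu\int_0^1|v'|\Big\}\le\frac C\mu\int_0^1\omega .
\]
\end{lemma}

\begin{proof}
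Let $S=\int_0^1\omega$, which we may assume positive, and let $\vartheta(x)=S^{-1}\int_0^x\omega$. Each $Z_k$ is constant on the level sets of $\vartheta$. Hence $Z_k=\widetilde Z_k\circ\vartheta$ with $\sum_k|\widetilde Z_k(t)-\widetilde Z_k(t')|^2\le S|t-t'|$.

Expand $\widetilde Z=\sum_k\varepsilon_k\widetilde Z_k$ in its uniformly convergent Faber--Schauder series
\[
\widetilde Z-\widetilde Z(0)=\sum_{j\ge0}\sum_{0\le i<2^j}d_{j,i}\,e_{j,i}.
\]
Here $e_{j,i}$ is the hat function of height $1$ on the $i$-th dyadic interval of length $2^{-j}$. The coefficient $d_{j,i}$ is the value of $\widetilde Z$ at the midpoint minus the mean of its values at the end points. It is a Rademacher sum, so $\E d_{j,i}^2\le S2^{-j}$ and $\E d_{j,i}^4\le3S^24^{-j}$.

Put $x_j=2^j\mu^2/S$. Let $\mu_j=\frac17\mu x_j^{-1/4}$ if $x_j\ge1$, and $\mu_j=0$ otherwise; then $\sum_j\mu_j\le\mu$. Let $Z^\sharp$ be the part of the series with $|d_{j,i}|\le\mu_j$, and let $Z^\flat$ be the rest, both composed with $\vartheta$. Then $\|Z^\sharp\|_\infty\le\mu$. Since $\vartheta$ is monotone, the variation of $Z^\flat$ satisfies
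\[
\E\operatorname{Var}(Z^\flat)\le2\sum_{x_j<1}2^j(S2^{-j})^{1/2}+6\sum_{x_j\ge1}\frac{2^{-j}S^2}{\mu_j^3}\le\frac{CS}\mu\Big(\sum_{x_j<1}x_j^{1/2}+\sum_{x_j\ge1}x_j^{-1/4}\Big)\le\frac{CS}\mu .
\]
Finally, periodicity gives $\int Z'v=-\int Z^\sharp v'+\int v\,dZ^\flat$. The modulus of this is at most $\mu\int|v'|+\operatorname{Var}(Z^\flat)$.
\end{proof}

For $X\in L_2(\Omega)$, let $\Psi_\mu(X)=\sup\{|\la v,X\ra|-\mu\TV(v):\|v\|_\infty\le1\}$. This functional is nonnegative, convex and $1$-Lipschitz on $L_1$. By mollification, it suffices to take smooth $v$. We claim that finitely many functions $X_k\in L_2(\Omega)$ of mean zero satisfy
\begin{equation}\label{type2}
\E\,\Psi_\mu\Big(\sum_k\varepsilon_kX_k\Big)\le\frac C\mu\sum_k\|X_k\|_*^2 .
\end{equation}
Treating real and imaginary parts separately with $\mu/2$, and truncating Fourier series, we may assume that the $X_k$ are real trigonometric polynomials.

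Write $X_k=\partial_1Z_k^1+\partial_2Z_k^2$, where $Z_k^i$ is $\partial_i$ of the inverse Laplacian of $X_k$. Put $Z_{k,j}=\Pi_jZ_k^1$, so that
\[
\|Z_{k,j}\|_2\le2^{-j}\|\Pi_jX_k\|_2,\qquad\|\partial_1Z_{k,j}\|_2\le\|\Pi_jX_k\|_2 .
\]
Omitting the terms that vanish, define
\[
\pi_{k,j}=\frac{2^{-j/2}\|\Pi_jX_k\|_2}{\|X_k\|_*},\qquad\omega=4\sum_{k,j}\pi_{k,j}^{-1}|Z_{k,j}|\,|\partial_1Z_{k,j}| .
\]
Then $\sum_j\pi_{k,j}=1$ and $\int_\Omega\omega\le4\sum_k\|X_k\|_*^2$.

Real numbers satisfy $(a-b)^2\le2\big|a|a|-b|b|\big|$, and $(Z|Z|)'=2|Z|Z'$. With the Cauchy--Schwarz inequality in $j$, this gives
\[
\sum_k|Z_k^1(y,x_2)-Z_k^1(x,x_2)|^2\le\sum_{k,j}\pi_{k,j}^{-1}|Z_{k,j}(y,x_2)-Z_{k,j}(x,x_2)|^2\le\int_x^y\omega(t,x_2)\,dt .
\]
Apply Lemma~\ref{lem:1d} with $\mu/2$ on each horizontal line and integrate in $x_2$. Do the same for $Z_k^2$ on the vertical lines. Since $\|\partial_iv\|_1\le\TV(v)$, we obtain \eqref{type2}.

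Now let $\beta_k=\rho^{-1}1_\Lambda(k)-1$. These variables are independent and centered, with $\E\beta_k^2\le1/\rho$, and $G^\Lambda-P_NG=\sum_k\beta_k\la G,b_k\ra a_k$. The mean value of this function contributes at most $(\V_0(G)/\rho)^{1/2}$ to $\E\Phi_\mu(G)$. For the remainder, put $X_k=\la G,b_k\ra(a_k-\widehat a_k(0))$, and let $(\beta_k')$ be an independent copy of $(\beta_k)$. For finite sums, Jensen's inequality and \eqref{type2}, applied conditionally on $(\beta_k,\beta_k')$, give
\[
\E\Psi_\mu\Big(\sum_k\beta_kX_k\Big)\le\E\Psi_\mu\Big(\sum_k\varepsilon_k(\beta_k-\beta_k')X_k\Big)\le\frac C\mu\sum_k\E(\beta_k-\beta_k')^2\|X_k\|_*^2\le\frac{2C\,\V(G)}{\mu\rho}.
\]
The infinite series converges in $L_2$ for every $\Lambda$, so Fatou's lemma completes the proof. \qed

\subsection{Proof of Lemma~\ref{lem:var}}\label{pf:var}

For $m<j\le m+n$, put $h_j=\psi(2^j\operatorname{dist}(\cdot,\Gamma))\sigma$ and $H_j=\partial_ih_j^\gamma$, so that $G=n^{-1}\sum_jH_j$. The function $h_j$ is bounded and $C2^j$-Lipschitz, and it vanishes outside a set of measure $C2^{-j}$. Thus $\|h_j\|_2^2\le C2^{-j}$ and $\|H_j\|_2^2\le C2^j$, which proves the bound on $\|G\|_2$. We claim that in both cases
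\begin{equation}\label{single}
\sum_k|\la H_j,b_k\ra|^2\le C2^j,\qquad\E_\gamma\sum_k\|a_k\|_{H^{-s}}^2|\la H_j,b_k\ra|^2\le C2^{(1-2s)j}.
\end{equation}
The first inequality follows from A1. In case (F), we have $\|H_j\|_{H^{-s}}\le\|H_j\|_{H^{-1}}^s\|H_j\|_2^{1-s}\le C2^{(1/2-s)j}$. By \eqref{jb} and $2^j\le N$, the same bound holds for $P_NH_j$. Applying A2 to $P_NH_j$ gives the second inequality.

In case (G), let $\widehat h_j$ be the Fourier transform on $\R^2$. The Fourier coefficient of $h_j^\gamma$ at $\xi$ is $e^{-2\pi\mathrm i\xi\cdot y}|\zeta|^2\widehat h_j(\bar\zeta\xi)$. Average first over $y$, and then substitute $\zeta\mapsto\bar\zeta\xi$, whose Jacobian is $|\xi|^2$. For every $b\in L_2(\Omega)$ we obtain
\begin{equation}\label{cald}
\E_\gamma|\la H_j,b\ra|^2\le4\pi^2\sum_{\xi\ne0}|\widehat b(\xi)|^2\,\E_\zeta\big(|\xi|^2|\widehat h_j(\bar\zeta\xi)|^2\big)\le C\|h_j\|_2^2\|b\|_2^2\le C2^{-j}\|b\|_2^2 .
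\end{equation}
Let $a_k^{<}$ be the part of $a_k$ with frequencies $|\xi|<2^j$. Then $\|a_k\|_{H^{-s}}^2\le\|a_k^<\|_{H^{-s}}^2+\kappa2^{-2sj}$. By A1, $\sum_k|\widehat a_k(\xi)|^2\le\kappa$ for every $\xi$. Since $s<1$,
\[
\sum_k\|a_k^<\|_{H^{-s}}^2\le\kappa\sum_{|\xi|<2^j}(1+|\xi|^2)^{-s}\le C2^{(2-2s)j}.
\]
Using \eqref{cald} for the low frequency parts and the first inequality in \eqref{single} for the rest, we bound the expectation in \eqref{single} by $C2^{(2-2s)j}2^{-j}+C2^{-2sj}2^j$. This proves the claim.

Since $|\widehat a_k(0)|\le\|a_k\|_{H^{-s}}$, the bound on $\E_\gamma\V_0(G)$ follows from \eqref{single} by convexity. To bound $\V(G)$, discard the zero vectors of the frame and put $\alpha_k=\|a_k\|_{H^{-s}}^{1/s}$. As $s>1/2$,
\[
\|a_k\|_*\le C\sum_{j\ge0}2^{-j/2}\min\{1,(2^j\alpha_k)^s\}\le C\alpha_k^{1/2}.
\]
For $l\in\Z$, let $I_l=\{k:2^{-l-1}<\alpha_k\le2^{-l}\}$. The two inequalities in \eqref{single} yield
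\[
\E_\gamma\sum_{k\in I_l}\alpha_k|\la H_j,b_k\ra|^2\le C\min\{2^{j-l},2^{(2s-1)(l-j)}\}\le C2^{-(2s-1)|j-l|}.
\]
By Minkowski's inequality and Young's convolution inequality,
\[
\E_\gamma\V(G)\le C\sum_{l\in\Z}\Big(\frac1n\sum_{j=m+1}^{m+n}2^{-(s-1/2)|j-l|}\Big)^2\le\frac Cn .
\]
This completes the proof. \qed

\subsection{Proofs of Lemmas~\ref{lem:frame} and \ref{lem:geom}}\label{pf:det}

\begin{proof}[Proof of Lemma~\ref{lem:frame}]
Write $R(u)=N^{-1}\|\boldsymbol\lambda\cdot\bW\bu\|_{1,p}$ and $\delta=\delta_*$. If $|v|\le M$, then $\|\nabla^2v_\delta\|_\infty\le CN^{2/3}$. Apply $\bW_{l,\boldsymbol\alpha}$ to the pixel averages of $v_\delta$, and use Taylor's formula at any point $x$ of a given pixel. For the two first order bands the result is $\pm2^{l-1}\sqrt d\,N^{-1}\partial_iv_\delta(x)+O(N^{-4/3})$, with $i=1,2$. The other bands annihilate affine functions and give $O(N^{-4/3})$. By the normalization of the weights,
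\begin{equation}\label{cons}
|R(P_Nv_\delta)-\TV(v_\delta)|\le CN^{-1/3}.
\end{equation}

By \eqref{moll}, $\sqrt\kappa\,\|\widetilde f-\widetilde f_\delta\|_2\le CN^{-1/6}\le N^{-1/8}$ for large $N$. Hence $P_N\widetilde f_\delta$ is feasible for \eqref{model}, and $R(u^\Lambda)\le\TV(\widetilde f)+CN^{-1/3}$.

Lemma~2.6 of \cite{CCY} bounds the $\ell_1$ norm of the discrete gradient by a constant times the $\ell_1$ norm of the high-pass B-spline framelet coefficients. Applied to $u^\Lambda$ and to a periodic shift of it, this gives $\TV(u^\Lambda)\le CR(u^\Lambda)\le C$. Finally, $P_Nu^\Lambda_\delta$ is a convex combination of grid translates of $u^\Lambda$, so $R(P_Nu^\Lambda_\delta)\le R(u^\Lambda)$. A second use of \eqref{cons} gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:geom}]
For the first part, let $\widetilde\sigma$ be a measurable field of dual norm at most $1$ with $\widetilde\sigma\cdot\nabla(f_0)_r=|\nabla(f_0)_r|$, and put $\sigma_0=\widetilde\sigma*\phi_r$. This field is $(C/r)$-Lipschitz, and $\int\sigma_0\cdot Df_0=\int|Df_0*\phi_r|$.

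We have $Df_0=\nu\,\mathcal H^1|_\Gamma$, where $\nu$ is Lipschitz on each arc. If $B(x,r)$ meets only one arc, then $\nu$ oscillates by at most $Cr$ in this ball, and
\[
(|Df_0|*\phi_r)(x)-|(Df_0*\phi_r)(x)|\le Cr\,(\mathcal H^1|_\Gamma*\phi_r)(x).
\]
Because the arcs meet at nonzero angles, a ball that meets two arcs lies within distance $Cr$ of an end point. The integral of $|Df_0|*\phi_r$ over the centers of such balls is at most $Cr$. Integration over $\Omega$ proves the first part.

For the second part, let $U$ be a component of $\Omega\setminus\Gamma$. As $U$ is a Lipschitz domain, there is a smooth vector field that points inward and is uniformly transversal to $\partial U$ \cite[Lemma 1.5.1.9]{Gri}. For a suitable $C$, its flow at time $Cr$ maps $U$ onto a domain $U'\subset U\setminus\Gamma_r$. This map is $O(r)$-close to the identity in $C^1$. Thus $|U\setminus U'|\le Cr$, and the Poincar\'e and trace inequalities hold on $U'$ with constants independent of $r$. If $c_U$ is the mean of $v$ on $U'$, they give $\TV((v-c_U)1_{U'})\le C|Dv|_p(U')$. We take
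\[
g=\sum_Uc_U1_U,\qquad v'=\sum_U(v-c_U)1_{U'},\qquad v''=\sum_U(v-c_U)1_{U\setminus U'} .
\]

For the third part, note that the functionals $g\mapsto\int\sigma\cdot Dg$ with smooth $\sigma$ separate the points of the finite dimensional space $\mathcal P_\Gamma/\R$. Finitely many of them therefore define a norm equivalent to $\TV$, and it remains to rescale them.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{pf:sharp}

For $0<s<1/2$, the isotropic Haar basis is, after normalization, a Riesz basis of $H^{-s}$. This implies A2. The function $f-1/2$ is a multiple of a single Haar function. If its coefficient is missing, the constant $1/2$ is feasible for \eqref{tvmodel}. This proves the first statement.

For the other statements, we build a basis in which the edges of $f$ can be exchanged for thin spikes.

\emph{Wavelets.} Start from a periodic orthonormal tensor product wavelet basis with compactly supported $C^1$ generators. For $N=2^J$, replace it by its discrete transform with levels $0\le j<J$. Let $g_j$ be the component of $g\in V_N$ at level $j$. For fixed $0<s<1$ we have, uniformly in $N$,
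\begin{equation}\label{wav}
\|g\|_{H^{-s}}^2\asymp|\widehat g(0)|^2+\sum_j2^{-2sj}\|g_j\|_2^2 .
\end{equation}
For $N=\infty$ this is classical \cite{Mey}.

For finite $N$, the discrete wavelets are the images of the continuous ones under the isometry $\mathcal U$ that sends each scaling function $\varphi_{J,\mathbf i}$ to $N1_{Q_{\mathbf i}}$. These two functions have the same integral, and both are supported within distance $C/N$ of $Q_{\mathbf i}$. The Poincar\'e inequality gives $\|g-\mathcal Ug\|_{H^{-1}}\le CN^{-1}\|g\|_2$, and interpolation gives $\|g-\mathcal Ug\|_{H^{-s}}\le CN^{-s}\|g\|_2$. Moreover, $N^{-s}\|g\|_2$ is bounded by a multiple of $\|g\|_{H^{-s}}$ and by a multiple of $\|\mathcal Ug\|_{H^{-s}}$. These two norms are therefore equivalent, which proves \eqref{wav}.

By \eqref{wav}, every basis obtained by orthogonal changes within the levels satisfies A2 with a uniform constant.

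Each discrete wavelet consists of local weighted averages of a continuous one. In both settings, therefore, a wavelet $q$ of level $j$ has mean zero, a support of diameter at most $C2^{-j}$, $\|q\|_\infty\le C2^j$ and $\TV(q)\le C$. Only $O(2^j)$ wavelets of level $j$ meet the edges of $f$. Hence $f=\frac12+\sum_jf_j$ with $\|f_j\|_2\le C2^{-j/2}$.

\emph{The basis.} Put $\beta=0$ for the second statement and $\beta=c_1/(\rho J)$ for the third, where $c_1$ is a small constant. For $j\ge j_0$, let
\[
K_j=\lceil2^{j/2}+\beta^22^j\rceil .
\]
Take $B$ large, then $j_0$ large and $c_1$ small. The strips $\{B2^{-j}<x_1-1/4<2B2^{-j}\}$, $j\ge j_0$, are then disjoint and avoid the edges. The $j$-th strip contains the pairwise disjoint supports of $K_j$ wavelets $q_{j,1},\dots,q_{j,K_j}$ of level $j$. These wavelets are orthogonal to $f$, hence to $f_j$.

If $f_j\ne0$, apply to level $j$ the reflection that exchanges $f_j/\|f_j\|_2$ and $\bar q_j=K_j^{-1/2}\sum_iq_{j,i}$. The new basis contains the vectors
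\[
e_{j,i}=q_{j,i}+K_j^{-1/2}\big(f_j/\|f_j\|_2-\bar q_j\big),\qquad1\le i\le K_j .
\]
All other levels are left unchanged.

\emph{An invisible perturbation.} Let $\mathcal L_j$ be the set of those $i$ for which the coefficient of $e_{j,i}$ is missing. If $|\mathcal L_j|\ge K_j/4$, then
\[
\frac{K_j^{1/2}\|f_j\|_2}{|\mathcal L_j|}\sum_{i\in\mathcal L_j}e_{j,i}=f_j+S_j,\qquad S_j=\frac{\|f_j\|_2}{K_j^{1/2}}\sum_{i=1}^{K_j}\Big(\frac{K_j}{|\mathcal L_j|}1_{\mathcal L_j}(i)-1\Big)q_{j,i}.
\]
The numbers in parentheses have modulus at most $3$, and their moduli sum to $2(K_j-|\mathcal L_j|)$. Thus $\|S_j\|_2\le3\|f_j\|_2$ and
\begin{equation}\label{spikes}
\|S_j\|_\infty\le C\Big(\frac{2^j}{K_j}\Big)^{1/2},\qquad\TV(S_j)\le C\,\frac{K_j-|\mathcal L_j|}{(2^jK_j)^{1/2}} .
\end{equation}
For the unchanged levels put $S_j=0$.

Since $\rho\le1/2$, Hoeffding's inequality shows that $|\mathcal L_j|<K_j/4$ has probability at most $e^{-K_j/8}$. The sum over $j$ of the bounds on $\TV(S_j)$ in \eqref{spikes} has expectation at most
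\[
C\rho\sum_{j\ge j_0}(K_j/2^j)^{1/2}\le C(2^{-j_0/4}+c_1).
\]
Enlarge $j_0$ and decrease $c_1$ if necessary. Then, with probability at least $1/2$, we have $|\mathcal L_j|\ge K_j/4$ at every modified level and $\sum_j\TV(S_j)\le1/2$. Independently, all wavelet coefficients of the levels $j<j_0$ are missing with probability at least $2^{-4^{j_0}}$.

On the intersection of these two events, and for $0<t\le1$, the function
\[
\widetilde f=f-t\sum_j(f_j+S_j)=\frac12+(1-t)\Big(f-\frac12\Big)-t\sum_jS_j
\]
has the same observed coefficients as $f$. As $\TV(f)=1$, it satisfies $\TV(\widetilde f)\le1-t/2$. For $N=\infty$ we take $t=1$. By Theorem~\ref{thm:exact}, the resulting function is almost surely unbounded. This proves the second statement.

\emph{The lower bound.} For $N=2^J$, take $t=c_2\beta$ with a small constant $c_2$. The $S_j$ have disjoint supports, and $\|S_j\|_\infty\le C/\beta$ by \eqref{spikes}. Hence $0\le\widetilde f\le1$, and Lemma~\ref{lem:frame} gives
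\[
\TV(u^\Lambda_{\delta_*})\le1-t/2+CN^{-1/3}.
\]
On the other hand, the field $z=(\cos2\pi x_1,0)$ satisfies $\int z\cdot Df=1$. For every constant $c'$, therefore,
\[
\TV(u^\Lambda_{\delta_*})\ge\int(z*\phi_{\delta_*})\cdot Du^\Lambda\ge1-CN^{-1/3}-2\pi\|u^\Lambda-f-c'\|_2 .
\]
Since $t=c_1c_2/(\rho J)\ge c_1c_2/J$, the terms $CN^{-1/3}$ are negligible for $N\ge N_0$. This proves the third statement. \qed

\section{Conclusion}\label{sec:concl}

We have shown that any positive random fraction of the coefficients in an arbitrary frame determines the edges of a bounded $BV$ scene in generic position, among bounded competitors. Box constrained TV minimization then restores piecewise constant scenes exactly, up to an additive constant. For Fourier and smooth wavelet bases no genericity is needed, and we have obtained corresponding error bounds for the wavelet frame model. The box constraint, which is a technical device in the covering number argument of \cite{CCY}, turns out to be essential in this generality.

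Our statements concern one image at a time, and several questions remain open. We have proved optimality of the logarithmic rate only in fixed position. We do not know whether it is optimal in generic position, whether the square root for $p=1$ is necessary, or whether the relaxation $N^{-1/8}$ can be removed. It would also be useful to find the best rate for standard wavelet inpainting, and to extend the analysis to manifolds and graphs.

\begin{thebibliography}{99}
\bibitem{AH} D. R. Adams, L. I. Hedberg, Function Spaces and Potential Theory, Springer, 1996.
\bibitem{ADX} B. Adcock, N. Dexter, Q. Xu, Improved recovery guarantees and sampling strategies for TV minimization in compressive imaging, arXiv:2009.08555.
\bibitem{AHPR} B. Adcock, A. C. Hansen, C. Poon, B. Roman, Breaking the coherence barrier: a new theory for compressed sensing, Forum Math. Sigma 5 (2017) e4.
\bibitem{AS} G. S. Alberti, M. Santacesaria, Infinite dimensional compressed sensing from anisotropic measurements and applications to inverse problems in PDE, arXiv:1710.11093.
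\bibitem{AFP} L. Ambrosio, N. Fusco, D. Pallara, Functions of Bounded Variation and Free Discontinuity Problems, Oxford University Press, 2000.
\bibitem{BL} W. M. Bednorz, R. M. {\L}ochowski, Integrability and concentration of the truncated variation for the sample paths of fractional Brownian motions, diffusions and L\'evy processes, Bernoulli 21 (2015) 437--464.
\bibitem{CCW} J.-F. Cai, J. K. Choi, K. Wei, Approximation theory of total variation minimization for data completion, arXiv:2207.07473.
\bibitem{CCY} J.-F. Cai, J. K. Choi, J. Yang, Approximation theory of wavelet frame based image restoration, arXiv:2208.10416.
\bibitem{CDOS} J.-F. Cai, B. Dong, S. Osher, Z. Shen, Image restoration: total variation, wavelet frames, and beyond, J. Amer. Math. Soc. 25 (2012) 1033--1089.
\bibitem{CSY} J.-F. Cai, Z. Shen, G.-B. Ye, Approximation of frame based missing data recovery, Appl. Comput. Harmon. Anal. 31 (2011) 185--204.
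\bibitem{CR} E. J. Cand\`es, J. Romberg, Sparsity and incoherence in compressive sampling, Inverse Problems 23 (2007) 969--985.
\bibitem{CRT} E. J. Cand\`es, J. Romberg, T. Tao, Robust uncertainty principles: exact signal reconstruction from highly incomplete frequency information, IEEE Trans. Inform. Theory 52 (2006) 489--509.
\bibitem{CSZ} T. F. Chan, J. Shen, H.-M. Zhou, Total variation wavelet inpainting, J. Math. Imaging Vision 25 (2006) 107--125.
\bibitem{Dau} I. Daubechies, Ten Lectures on Wavelets, SIAM, 1992.
\bibitem{DDP} Y. De Castro, V. Duval, R. Petit, Exact recovery of the support of piecewise constant images via total variation regularization, arXiv:2307.03709.
\bibitem{DS} D. L. Donoho, P. B. Stark, Uncertainty principles and signal recovery, SIAM J. Appl. Math. 49 (1989) 906--931.
\bibitem{Gri} P. Grisvard, Elliptic Problems in Nonsmooth Domains, Pitman, 1985.
\bibitem{Gro} D. Gross, Recovering low-rank matrices from few coefficients in any basis, IEEE Trans. Inform. Theory 57 (2011) 1548--1566.
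\bibitem{HW} M. Holler, B. Wirth, Exact reconstruction and reconstruction from noisy data with anisotropic total variation, arXiv:2207.04757.
\bibitem{KW} F. Krahmer, R. Ward, Stable and robust sampling strategies for compressive imaging, arXiv:1210.2380.
\bibitem{Mey} Y. Meyer, Wavelets and Operators, Cambridge University Press, 1992.
\bibitem{OBJ} G. Ongie, S. Biswas, M. Jacob, Convex recovery of continuous domain piecewise constant images from non-uniform Fourier samples, arXiv:1703.01405.
\bibitem{PX} G. Pisier, Q. Xu, Random series in the real interpolation spaces between the spaces $v_p$, in: Geometrical Aspects of Functional Analysis, Lecture Notes in Math. 1267, Springer, 1987.
\bibitem{Poon} C. Poon, On the role of total variation in compressed sensing, arXiv:1407.5339.
\bibitem{RS} A. Ron, Z. Shen, Affine systems in $L_2(\R^d)$: the analysis of the analysis operator, J. Funct. Anal. 148 (1997) 408--447.
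\end{thebibliography}

\end{document}
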